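# Exact Readouts: A Short Proof of Universal Approximation for Point Process Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes commonly use a recurrent neural network (RNN) to choose, after each event, the parameters of the intensity until the next event. Soen, Mathews, Grixti-Cheng and Xie showed that this architecture approximates any piece-wise continuous intensity along an event sequence. Their argument rests on a universal approximation theorem for dynamic systems. We give a proof of a few lines that cites no approximation theorem. Placing one steep sigmoid at each event makes the matrix of hidden states nearly triangular, and hence invertible. A linear readout then returns the desired parameters exactly. The proof also removes the hypothesis of continuity in the parameters, and shows that one hidden unit per interval is enough.

## 1 Introduction

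Temporal point processes model the times at which events occur, and are usually specified by an intensity function (Daley and Vere-Jones 2003). Following Du et al. (2016), many models compute the intensity from the state of an RNN. The main theorem of the UNIPoint paper (Soen et al. 2021, Theorem 4) supports this design: if a parametric family can approximate the intensity between two events, then an RNN driving that family can approximate it along the whole event sequence. How much theory does this guarantee need? Which of its hypotheses matter?

The existing proof regards the parameters of successive intervals as outputs of a dynamic system. It approximates that system using the theorem of Schäfer and Zimmermann (2007), which builds on the feedforward theorem of Hornik, Stinchcombe and White (1989). A continuity argument then converts parameter error into intensity error. We know of no other proof of this statement. Shchur, Biloš and Günnemann (2020) also appeal to RNN universality, for interarrival densities. Chen, Fang and Yu (2024) obtain approximation rates for particular process families, using an architecture whose state varies between events.

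An older literature studies exact interpolation. A hidden layer with about as many units as data points can fit arbitrary targets (Sontag 1990; Sartori and Antsaklis 1991; Huang and Babri 1998; Pinkus 1999, Section 5). Hammer (2000) gives related resource bounds for recurrent networks. The devices we use, inverting the matrix of hidden activations and steepening the sigmoid to make it nearly triangular, come from this literature.

In this work, we observe that *the UNIPoint theorem is a finite interpolation problem*, which can be solved directly. Our contributions are:

- A self-contained proof of the theorem from one triangular determinant.
- A stronger statement, with no continuity in the parameters and an explicit network size.

Appendix A separately treats a question outside the original theorem: when can one network serve all sequences of bounded length?

### Notation

We write $\mathbf R_+$ and $\mathbf R_{++}$ for the non-negative and the positive reals, and $C(X,Y)$ for the continuous maps from $X$ to $Y$. The sigmoid $\sigma(x)=1/(1+e^{-x})$ acts on vectors coordinate-wise. A class $\mathcal F$ is *uniformly dense* in $\mathcal G$ if, for each $g\in\mathcal G$ and $\varepsilon>0$, some $f\in\mathcal F$ has $\sup|f-g|<\varepsilon$.

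## 2 Preliminary: Temporal Point Processes

The intensity $\lambda^\star(t)\ge0$ is the rate of events at time $t$, given the events before $t$. Once an event sequence
$$0=t_0<t_1<\dots<t_N<T$$
is fixed, $\lambda^\star$ is a deterministic function on $(0,T]$. Put $t_{N+1}=T$ and $\tau_i=t_i-t_{i-1}$. The events cut the intensity into $N+1$ *segments*
$$u_i(\tau)=\lambda^\star(t_{i-1}+\tau),\qquad \tau\in(0,\tau_i].$$

As in Soen et al., intensities are piece-wise continuous: each $u_i$ is continuous and has a finite limit at $0$.

**Remark.** The original proof uses the finite limit when it treats $u_i$ as a continuous function on $[0,T]$. This condition is necessary for uniform approximation by such functions. Repeated event times, or an event at $T$, only create empty intervals. They can be ignored, because the state of the network in Theorem 1 will depend only on the latest event time.

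## 3 Universal Approximation of Intensities

Let $\mathcal F=\{\hat u(\cdot\,;p):p\in\mathcal P\}$ be a family of functions on $[0,T]$. The model is
$$
\begin{aligned}
h_i&=\sigma(Wh_{i-1}+v\,t_{i-1}+b),\\
\hat p_i&=Ah_i,\\
\hat\lambda(t)&=\hat u(t-t_{i-1};\hat p_i)\qquad\text{for }t\in(t_{i-1},t_i].
\end{aligned}\tag{1}
$$
Here $\mathcal P$ is any subset of a real vector space, and $A$ is a linear map into that space. For $\mathcal P\subseteq\mathbf R^d$, it is an ordinary matrix.

We first choose a parameter for each segment, and then make the network output those parameters.

### 3.1 Approximation Between Two Events

**Lemma 1.** *Let $\mathcal F$ be uniformly dense in $C([0,T],\mathbf R_{++})$ and let $\varepsilon>0$. For each $i$ there is $p_i\in\mathcal P$ with*
$$\sup_{0<\tau\le\tau_i}|\hat u(\tau;p_i)-u_i(\tau)|<\varepsilon.\tag{2}$$

*Proof.* Extend $u_i$ to $[0,T]$ by its limit at $0$ and by the constant $u_i(\tau_i)$ after $\tau_i$. Then $u_i+\varepsilon/2$ is continuous and positive. Choose $\hat u(\cdot\,;p_i)$ at uniform distance less than $\varepsilon/2$ from it. ∎

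### 3.2 Approximation for Event Sequences

The following is Theorem 4 of Soen et al., with its hypothesis that $\hat u$ is continuous in $p$ removed and the size of the network added.

**Theorem 1.** *Let $\{t_i\}_{i=0}^N$ be an event sequence with intensity $\lambda^\star$, and let $\mathcal F$ be uniformly dense in $C([0,T],\mathbf R_{++})$. For every $\varepsilon>0$ there is a network (1) with $N+1$ hidden units such that every $\hat p_i$ lies in $\mathcal P$ and*
$$\sup_{0<t\le T}|\hat\lambda(t)-\lambda^\star(t)|<\varepsilon.$$

*Proof.* Take $p_1,\dots,p_{N+1}$ from Lemma 1. For $k>0$, set
$$W=0,\qquad v=k\,(1,\dots,1)^\top,\qquad b=-k\,(t_0,\dots,t_N)^\top.$$
Let $H_k$ be the square matrix with columns $h_1,\dots,h_{N+1}$. As $k\to\infty$,
$$
(H_k)_{ji}=\sigma\big(k(t_{i-1}-t_{j-1})\big)\longrightarrow
\begin{cases}1&j<i,\\ 1/2&j=i,\\ 0&j>i.\end{cases}
$$
The limit is triangular, so $\det H_k\to2^{-(N+1)}$. Fix a finite $k$ with $\det H_k\ne0$, and put
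$$A=[\,p_1\ \cdots\ p_{N+1}\,]\,H_k^{-1}.$$
Then $\hat p_i=Ah_i=p_i$ for every $i$. Thus Eq. (2) is the required bound on each of the $N+1$ intervals. ∎

**Extensions and discussions.** The proof applies to any activation with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Add to each bias a constant $c$ with $\sigma(c)\neq0$. The limiting diagonal entries then equal $\sigma(c)$.

Both the original theorem and Theorem 1 fix the event sequence before choosing the network. This order cannot be reversed under the original hypotheses, even for $N=1$. Take $T=1$ and $\lambda^\star(t)=1+t$. Let $\mathcal P=\{1,2,\dots\}\subset\mathbf R$ index a countable dense subset of $C([0,1],\mathbf R_{++})$, so that continuity in $p$ is automatic. If one network served every $t_1\in(0,1)$, then $\hat p_2$ would be a continuous integer-valued function of $t_1$, hence constant. At $\tau=1/4$ it would predict the same value for $t_1=1/4$ as for $t_1=1/2$. The true values are $3/2$ and $7/4$, so its error would be at least $1/8$.

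## 4 Implementation with Neural Networks

The proof of Theorem 1 is complete. We now check that it covers the model implemented by Soen et al.

**Intensity function.** UNIPoint applies the softplus $f_{\rm SP}(x)=\log(1+e^x)$ to a sum of basis functions:
$$\hat u(\tau;p)=f_{\rm SP}\Big[\sum_{j=1}^J\alpha_j\,\psi(\tau;\theta_j)\Big],\qquad p=(\alpha_j,\theta_j)_{j=1}^J,\quad\alpha_j\in\mathbf R.\tag{3}$$
Suppose the functions $\psi(\cdot\,;\theta)$ have dense linear span in $C([0,T],\mathbf R)$. Given a positive continuous $u$, approximate the continuous function $f_{\rm SP}^{-1}(u)=\log(e^u-1)$ from this span. Since $f_{\rm SP}$ is 1-Lipschitz, applying it gives an approximation of $u$ with no larger error. This is the transfer function argument of Soen et al., and it verifies the density hypothesis.

Only $N+1$ sums are used in Theorem 1. Padding them with terms having $\alpha_j=0$ gives a common $J$, so $A$ is a finite matrix.

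**Basis functions.** The spans of $e^{\beta\tau}$, of $(1+\tau)^{-\beta}$ with $\beta\geq0$, and of $\cos(\beta\tau+\delta)$ contain all polynomials in $e^\tau$, $(1+\tau)^{-1}$ and $\cos(\pi\tau/T)$, respectively. These three functions are continuous and injective on $[0,T]$. Density therefore follows from Weierstrass's theorem that polynomials are uniformly dense in the continuous functions on a compact interval.

The sigmoid basis $\sigma(\beta\tau+\delta)$ reduces to the exponential one, since
$$e^c\sigma(x-c)=\frac{e^x}{1+e^{x-c}}\longrightarrow e^x\qquad(c\to\infty)\tag{4}$$
uniformly for bounded $x$.

The span of $\max(0,\beta\tau+\delta)$ contains all continuous piece-wise linear functions, so it is also dense. Here the signed coefficient $\alpha_j$ is needed. Table 1 of Soen et al. omits it for this basis, and without it every sum is convex.

**Interarrival inputs.** The implemented RNN reads interarrival times, which may repeat, instead of event times. One extra unit handles this. Let it run $c_i=\sigma(c_{i-1})$ from $c_0=0$. Since $c_1>c_0$ and $\sigma$ is strictly increasing, we have $c_0<c_1<\cdots$. Set $v=0$, and choose $W$ and $b$ so that the $j$-th of the other $N+1$ units equals $\sigma(k(c_{i-1}-c_{j-1}))$ at step $i$. The determinant argument is unchanged.

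## 5 Comparison of the Proofs

Both proofs begin by choosing $p_i$ from the density hypothesis. Table 1 lists what each needs afterwards.

| | Soen et al. (2021) | This paper |
|---|---|---|
| Producing the $p_i$ | Approximate a dynamic system | Invert one matrix |
| Outside results | RNN universality, built on feedforward universality | Continuity of the determinant |
| Parameter error | Controlled by a continuity argument | Zero |
| Regularity in $p$ | Continuity | None |
| Hidden units | Unspecified | $N+1$ |

*Table 1: Ingredients of the two proofs.*

Exact outputs also avoid two difficulties in the original argument. First, an approximation of $p_i$ need not lie in $\mathcal P$.

Second, Eq. (8) of Soen et al. passes from continuity in $p$ at each $\tau$ to continuity uniform in $\tau$. It does so by minimising over infinitely many tolerances, whose infimum can be zero. For example, let
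$$g(\tau;q)=\frac{\tau|q|}{\tau^2+q^2},\qquad g(0;0)=0.$$
This function is continuous in each variable separately, and $g(\cdot\,;0)=0$. Adding it to a family, with $q$ as an extra parameter, therefore preserves the original hypotheses. Yet $g(|q|;q)=1/2$ for every $q\ne0$, so the uniform estimate fails at $q=0$. Theorem 1 shows that the original conclusion holds for such families too.

## 6 Conclusion

Along an event sequence, a recurrent point process has only finitely many parameter vectors to produce. One sigmoid per interval makes its hidden states linearly independent, so a linear readout can produce those vectors exactly. This proves the UNIPoint theorem under fewer hypotheses and without the approximation theory of dynamic systems. Like the original, the result concerns representation. It does not bound the weights or say whether training finds them.

## Appendix A: One Network for All Sequences of Bounded Length

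Section 3.2 showed that a general dense family need not admit one network for all sequences. For the basis sums (3), such a network exists if the length is bounded and the intensity depends continuously on the history. Nothing in the main text relies on this appendix.

The argument combines known ideas. Storing the inputs in a delay line follows Lo (1994) and Bishop and Bonilla (2023). Treating the sigmoid as nearly exponential follows Ritter (1999). Wolff et al. (2026) apply Stone–Weierstrass jointly in history and time for forecasting. We use that theorem in the following form: for a compact metric space $K$, a subalgebra of $C(K,\mathbf R)$ that contains the constants and separates points is uniformly dense.

Keep $t_0=0$. Let $K$ be the disjoint union, over $0\le n\le N$, of the compact sets
$$K_n=\{(t_1,\dots,t_n,\tau):0\le t_1\le\dots\le t_n\le t_n+\tau\le T\}.$$
Assume that the intensity at time $t_n+\tau$, given events $t_1,\dots,t_n$, extends to a function $U\in C(K,\mathbf R_+)$. Hawkes processes with kernels continuous on $[0,T]$ are examples.

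**Theorem 2.** *Suppose the functions $\psi(\cdot\,;\theta)$ are continuous and have dense span in $C([0,T],\mathbf R)$. For every $\varepsilon>0$, there is a single network (1), with output family (3), whose uniform error on $(0,T]$ is below $\varepsilon$ for every sequence with at most $N$ events after $t_0$.*

*Proof.* Take $N+1$ units with initial state $r_0=0$ and updates
$$r_{i,1}=\sigma(t_{i-1}),\qquad r_{i,m}=\sigma(r_{i-1,m-1})\quad(2\le m\le N+1).$$
Write $\sigma^m$ for the $m$-th iterate of $\sigma$. By induction, $r_{n,m}=\sigma^m(t_{n-m})$ for $m\le n$, and $r_{n,m}=\sigma^n(0)$ for $m>n$. The last coordinate determines $n$, because $\sigma^n(0)$ is strictly increasing in $n$. The first $n$ coordinates then determine $t_0,\dots,t_{n-1}$. Hence, with $z=(r_n,t_n)$, the continuous map $(z,\tau)$ is injective on $K$.

Finite sums of functions $e^{w\cdot z}g(\tau)$, with $w\in\mathbf R^{N+2}$ and $g\in C([0,T],\mathbf R)$, form an algebra that contains the constants and separates points. They are therefore dense in $C(K,\mathbf R)$. Approximate each $g$ from the span of $\psi$, and each exponential by Eq. (4). This gives a sum with
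$$\sup_K\Big|\sum_{j=1}^J a_j\,\sigma(w_j\cdot z+b_j)\,\psi(\tau;\theta_j)-f_{\rm SP}^{-1}(U+\varepsilon/2)\Big|<\varepsilon/2.$$

Add $J$ units whose values at step $n+1$ are $\sigma(w_j\cdot(r_n,t_n)+b_j)$, and one unit with constant value $\sigma(0)=1/2$. All these updates have the form (1). A linear readout obtains $\alpha_j=a_j\sigma(w_j\cdot z+b_j)$ from the $J$ new units, and each $\theta_j$ from the constant unit. Since $f_{\rm SP}$ is 1-Lipschitz, the resulting intensity is at uniform distance less than $\varepsilon/2$ from $U+\varepsilon/2$, and so less than $\varepsilon$ from $U$. ∎
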